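# Tight Bounds for Separating Multiple Setpairs in Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a causal graph with $k$ setpairs $(X_1,Y_1),\ldots,(X_k,Y_k)$. A *d-separator* is one set of non-terminal vertices that d-separates all the setpairs at once. A *d-super-separator* need only contain a d-separator for each of them. Solving the setpairs one at a time gives a $k$-approximation for the minimum cost d-super-separator. We prove that this is best possible: for all fixed $k\ge2$ and $\varepsilon>0$, a factor of $k-\varepsilon$ is NP-hard, even for unit costs and singleton setpairs. In particular, the $O(\log^2k)$ guarantee stated by Atherton, Ruths and Vetta is false in general unless P = NP, and we locate the error in its proof. For singleton setpairs whose ancestor sets are nested, we obtain the stronger guarantee $O(\log k\log\log k)$.

For d-separators, we show that deciding existence is NP-complete for two setpairs; hardness was previously known for five. We also give an algorithm that is single-exponential in the number of terminals. For singleton setpairs it lowers the dependence on $k$ from $2^{O(k^3)}$ to $4^k$, and $2^{o(k)}$ is impossible under the Exponential Time Hypothesis.

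## 1 Introduction

A causal graph is a directed acyclic graph whose vertices are random variables. The conditional independences that it implies are described by a combinatorial criterion, *d-separation*, which underlies both the testing of causal models and the choice of covariates in observational studies [9]. For one pair of vertex sets the algorithmic picture is well understood. In particular, a cheapest d-separator can be found by a minimum cut computation [1, 12, 13].

A study usually has several questions to answer, however, and a variable measured for one question can be reused for another. Atherton, Ruths and Vetta [3] formalized this with two problems on $k$ setpairs. The first asks for a cheapest set that contains a d-separator for each setpair. The second asks for a single conditioning set that works for all of them. This paper determines the approximation threshold of the first problem for every fixed $k$, and the number of setpairs at which the second becomes hard.

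### 1.1 Overview of the Paper

Section 2 recalls the connection between d-separation and moral graphs. It also gives a seven-vertex instance on which the algorithm of [3, Theorem 4] violates its stated $3\log^2k$ guarantee.

Our main theorem, in Section 3.1, shows that no other algorithm can restore that guarantee unless P = NP. For every fixed $k\ge 2$, the best approximation factor for d-super-separators is exactly $k$. The only earlier hardness result we know of is NP-completeness for unbounded $k$ [3, Theorem 5].

A polylogarithmic guarantee therefore needs a structural assumption. The analysis in [3] relies on its graphs being nested. In Section 3.2 we show that, for singleton setpairs with nested ancestor sets, $O(\log^2k)$ can be improved to $O(\log k\log\log k)$. More generally, for arbitrary setpairs with $t$ terminals whose ancestor sets form $w$ chains, we obtain the factor $O(w\log t\log\log t)$.

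Section 4 concerns d-separators. In Section 4.1 we reduce the number of setpairs needed for NP-hardness from five [3, Theorem 6] to two; the case of one setpair is solvable in linear time [3, Theorem 2]. In Section 4.2 we solve the problem with a search tree of size at most $2^t$. For singleton setpairs this is $4^k$, compared with the $2^{4k^3}$ cases examined in [3, Theorem 7]. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor.

### 1.2 Graph Theoretic Notation

Throughout, $G$ is a directed acyclic graph with vertex set $V$, $n$ vertices and $m$ arcs. The sets $X_1,Y_1,\ldots,X_k,Y_k$ are non-empty and pairwise disjoint. Their union $T$ is the set of *terminals*, and $t=|T|$. A setpair is a *singleton* setpair if $|X_i|=|Y_i|=1$. As in [3], only non-terminals may be selected. Each vertex has a rational cost $c_v\ge0$, and $c(Z)=\sum_{v\in Z}c_v$.

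Paths are simple and may use arcs in either direction unless they are called directed. An internal vertex of a path is a *collider* if both of its arcs on the path enter it, and a *non-collider* otherwise. Every vertex counts as its own ancestor and descendant. We write $\mathrm{An}(S)$ for the set of ancestors of vertices in $S$, and call $S$ *ancestral* if $\mathrm{An}(S)=S$. The *family* of a vertex consists of the vertex and its parents. The symbol $\log$ denotes the binary logarithm.

## 2 D-Separation and Moral Graphs

A set $Z$ *blocks* a path if it contains a non-collider of the path, or if some collider of the path has no descendant in $Z$. It *d-separates* $(X,Y)$ if it blocks every path from $X$ to $Y$.

A set $Z\subseteq V\setminus T$ is a **d-separator** if it d-separates every $(X_i,Y_i)$. It is a **d-super-separator** if each $(X_i,Y_i)$ is d-separated by some subset of $Z$. We write OPT for the minimum cost of a d-super-separator.

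The *moral graph* $M(S)$ of an ancestral set $S$ is the undirected graph on $S$ obtained by making the family of each vertex of $S$ a clique. We use the following theorem of Lauritzen et al.

**Theorem 1** [8] *Let $X,Y,Z$ be pairwise disjoint. Then $Z$ d-separates $(X,Y)$ if and only if $Z$ meets every $X$–$Y$ path in $M(\mathrm{An}(X\cup Y\cup Z))$.*

Call $A_i=\mathrm{An}(X_i\cup Y_i)$ the *ancestor set* of setpair $i$, and put $M_i=M(A_i)$. The next lemma is a standard consequence; compare [1, 12].

**Lemma 1** *A set $Z\subseteq V\setminus T$ is a d-super-separator if and only if, for each $i$, it meets every $X_i$–$Y_i$ path in $M_i$.*

**Proof:** If $Z_i\subseteq Z$ d-separates $(X_i,Y_i)$, then by Theorem 1 it meets every $X_i$–$Y_i$ path in a supergraph of $M_i$. For the converse, take $Z_i=Z\cap A_i$. Then $\mathrm{An}(X_i\cup Y_i\cup Z_i)=A_i$, and Theorem 1 applies again. □

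The algorithm of [3, Section 5] does not use the graphs $M_i$. It fixes an acyclic ordering and gives each pair the moral graph on *all* vertices up to the later of its two terminals. These graphs are nested, as the rounding step requires. But they can be larger than the $M_i$, so the resulting linear program need not be a lower bound on OPT.

For an example, take unit costs and the singleton setpairs $(x_1,y_1)$ and $(x_2,y_2)$ in the graph
$$x_1\leftarrow a\rightarrow x_2\leftarrow b\rightarrow y_1\leftarrow c\rightarrow y_2 .$$
Each pair is joined by just one path, and that path has a collider. So the empty set is feasible and $\mathrm{OPT}=0$. On the other hand, every acyclic ordering ends with a terminal. The pair containing that terminal is given the whole graph, in which it is connected. Hence the linear program of [3] has value at least one, and the algorithm selects a vertex.

It is assumed in [3] that each terminal can be placed before every non-terminal incomparable with it. Here that would require $a<x_1<c<y_2<a$, so no such ordering exists.

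## 3 D-Super-Separation for Multiple Setpairs

As noted in [3], the union of cheapest d-separators for the individual setpairs costs at most $k\cdot\mathrm{OPT}$. We first show that this factor is optimal, and then identify instances on which one can do much better.

### 3.1 A Tight Hardness Result

**Theorem 2** *For all fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the minimum cost d-super-separator within a factor $k-\varepsilon$. This holds even when all costs are one, all setpairs are singletons, and no directed path has more than two arcs.*

The proof has two steps. We first show that the graphs $M_i$ can simulate $k$ unrelated cut problems on a common ground set. We then construct cut problems whose solutions can coincide if a given formula is satisfiable, but must be nearly disjoint if it is not.

A *network* is a connected, loopless, undirected multigraph with two distinct *poles*. Its other nodes are *inner* nodes. Let $N_1,\ldots,N_k$ be networks with disjoint node sets, where $N_i$ has poles $x_i,y_i$. Suppose that the edges of each network are indexed bijectively by the same set $E$. A set $F\subseteq E$ *cuts* $N_i$ if deleting its edges disconnects $x_i$ from $y_i$. Let $\kappa$ be the minimum size of a set that cuts all $k$ networks.

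**Lemma 2** *Given these networks and an integer $L\ge1$, one can construct, in time polynomial in $k$, $|E|$ and $L$, a unit cost instance with $k$ singleton setpairs such that*
$$L\kappa\le\mathrm{OPT}\le L\kappa+k|E| .$$
*No directed path in the instance has more than two arcs.*

**Proof:** The vertices of $G$ are the nodes of all the networks, together with $L$ *copies* of each $e\in E$. For each $i$, add

- arcs from every copy of $e$ to the two ends of $e$ in $N_i$, for all $e\in E$;
- an arc from every inner node of $N_i$ to $x_i$.

The setpairs are $(x_i,y_i)$. Copies are sources, poles are sinks, and no arc joins two inner nodes. So $G$ is acyclic and its directed paths have at most two arcs.

The set $A_i$ consists of the nodes of $N_i$ and all the copies. In $M_i$, therefore, two copies are adjacent exactly when their edges share an end in $N_i$. A copy is adjacent to a pole exactly when its edge is incident with that pole, and the two poles are not adjacent.

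Suppose $F$ cuts every network. Select all inner nodes and all copies of members of $F$. An $x_i$–$y_i$ path in $M_i$ avoiding this selection would give an $x_i$–$y_i$ walk in $N_i-F$. So the selection is feasible by Lemma 1. Each network is connected and so has fewer than $|E|$ inner nodes. This proves the upper bound.

Conversely, let $Z$ be a d-super-separator, and let $F$ consist of those $e\in E$ whose copies all lie in $Z$. Suppose $N_i-F$ has an $x_i$–$y_i$ path. Choosing an unselected copy of each of its edges gives an $x_i$–$y_i$ path in $M_i-Z$, contrary to Lemma 1. Thus $F$ cuts every network, and $|Z|\ge L|F|\ge L\kappa$. □

Computing $\kappa$ is a special case of the Label $s$–$t$ Cut problem. That problem is known to be hard to approximate as a function of the input size [14], and series-parallel gadgets are a familiar tool for it (see, for example, [15]). Here we need a sharp bound in terms of $k$, with each label occurring only once in each network. We obtain it by encoding the $k$-prover system of Feige [5].

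Let $\varphi$ be a 3-SAT formula with three distinct variables in each clause. An *occurrence* is a pair $(C,v)$, where $v$ is a variable of the clause $C$. In the *$r$-fold game* on $\varphi$, we draw $r$ occurrences uniformly and independently. One player sees only the $r$ clauses, and returns a satisfying assignment for each. The other sees only the $r$ variables, and returns a bit for each. They win if, in every position, the assignment and the bit agree on the chosen variable.

The PCP theorem [2] and the parallel repetition theorem [10] give the following; see [5, Section 2].

**Theorem 3** [2, 10] *There are a constant $\gamma\in(0,1)$ and a polynomial time map from 3-SAT formulas $\psi$ to formulas $\varphi$ as above with the following properties. If $\psi$ is satisfiable, then so is $\varphi$. If not, then for every $r\ge1$, any two strategies win the $r$-fold game on $\varphi$ with probability at most $\gamma^r$.*

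We may assume $\varepsilon\le\frac12$. Put $\eta=\varepsilon/(k+1)$. Let $r$ be the least integer with $r\ge\ln k$ and $k^2\gamma^r\le\eta$, and put $\ell=8r$. Thus $\ell=O(\log(k/\varepsilon))$.

By Hoeffding's inequality, a Hamming ball of radius $2r$ contains at most a fraction $\exp(-r)\le 1/k$ of $\{0,1\}^\ell$. So we can greedily choose words $b_1,\ldots,b_k\in\{0,1\}^\ell$, any two of which differ in more than $2r$ positions.

Let $\Omega$ be the set of $\ell$-tuples of occurrences of $\varphi$. For $\omega=((C_1,v_1),\ldots,(C_\ell,v_\ell))\in\Omega$, make the following definitions.

- The *question* $q_i(\omega)$ is the tuple whose $h$th entry is $C_h$ if $b_i(h)=0$, and $v_h$ if $b_i(h)=1$.
- An *answer* to a question gives a satisfying assignment for each clause entry and a bit for each variable entry.
- A *local assignment* $\alpha$ for $\omega$ gives a satisfying assignment for each of $C_1,\ldots,C_\ell$. By restriction, it determines an answer $a_i(\omega,\alpha)$ to $q_i(\omega)$.

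No consistency between different positions is required. The common edge set is
$$E=\{(\omega,\alpha):\ \omega\in\Omega,\ \alpha\text{ is a local assignment for }\omega\},\qquad |E|=7^\ell|\Omega| .$$

We build $N_i$ by series and parallel compositions. Recall that a series composition is cut when at least one of its parts is cut, and a parallel composition when all of its parts are cut. The construction has four levels.

1. For $\omega\in\Omega$ and an answer $a$ to $q_i(\omega)$, let $N_i[\omega,a]$ be a path with one edge $(\omega,\alpha)$ for each $\alpha$ such that $a_i(\omega,\alpha)=a$. Its ends are its poles.
2. For a question $q\in q_i(\Omega)$ and an answer $a$ to $q$, let $N_i[q,a]$ be the parallel composition of the paths $N_i[\omega,a]$ with $q_i(\omega)=q$.
3. Let $N_i[q]$ be the series composition of the networks $N_i[q,a]$ over all answers $a$ to $q$.
4. Let $N_i$ be the parallel composition of the networks $N_i[q]$ over all $q\in q_i(\Omega)$.

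Each path in the first level has at least one edge, because either value of a single variable extends to a satisfying assignment of its clause. Each $(\omega,\alpha)\in E$ occurs exactly once in $N_i$, namely on the path $N_i[\omega,a_i(\omega,\alpha)]$. Reading the four levels from last to first gives:

**Observation 1** *A set $F$ cuts $N_i$ if and only if there is a function $f_i$, assigning an answer to each question in $q_i(\Omega)$, with the following property. For every $\omega\in\Omega$, some $(\omega,\alpha)\in F$ satisfies $a_i(\omega,\alpha)=f_i(q_i(\omega))$.* □

**Claim 1** *If $\psi$ is satisfiable, then $\kappa\le|\Omega|$.*

**Proof:** Let $\tau$ satisfy $\varphi$. For each $\omega$, put into $F$ the one pair $(\omega,\alpha)$ in which $\alpha$ agrees with $\tau$. Let each $f_i$ answer according to $\tau$. By Observation 1, $F$ cuts every network. □

**Claim 2** *If $\psi$ is unsatisfiable, then $\kappa\ge(k-\eta)|\Omega|$.*

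**Proof:** Let $F$ cut every network, and take $f_1,\ldots,f_k$ from Observation 1. For each $\omega$ and $i$, choose $(\omega,\alpha_i(\omega))\in F$ with $a_i(\omega,\alpha_i(\omega))=f_i(q_i(\omega))$.

Let $\omega$ be uniformly random, and fix $i\ne j$. After exchanging $i$ and $j$ if necessary, there is a set $J$ of $r$ positions in which $b_i$ is $0$ and $b_j$ is $1$. Condition on the entries of $\omega$ outside $J$. Then $q_i(\omega)$ depends only on the clauses in $J$, and $q_j(\omega)$ only on the variables in $J$. The answers of $f_i$ and $f_j$ in these positions are therefore strategies for the $r$-fold game. They win whenever $\alpha_i(\omega)=\alpha_j(\omega)$. By Theorem 3, and averaging over the conditioning,
$$\Pr[\alpha_i(\omega)=\alpha_j(\omega)]\le\gamma^r .$$

The number of distinct entries in a list of length $k$ is at least $k$ minus the number of equal pairs. Consequently
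$$\frac{|F|}{|\Omega|}\ \ge\ \mathbb E\,\big|\{\alpha_1(\omega),\ldots,\alpha_k(\omega)\}\big|\ \ge\ k-\binom k2\gamma^r\ \ge\ k-\eta .\qquad\square$$

**Proof of Theorem 2.** Apply Lemma 2 with $L=\lceil k7^\ell/\eta\rceil$, so that $k|E|\le\eta L|\Omega|$. If $\psi$ is satisfiable, then $\mathrm{OPT}\le(1+\eta)L|\Omega|$ by Claim 1. Otherwise $\mathrm{OPT}\ge(k-\eta)L|\Omega|$ by Claim 2. Since
$$(k-\varepsilon)(1+\eta)<k-\varepsilon+k\eta=k-\eta,$$
a $(k-\varepsilon)$-approximation distinguishes the two cases. The construction takes time $|\psi|^{O(\log(k/\varepsilon))}$, which is polynomial for fixed $k$ and $\varepsilon$. □

Letting $k$ grow also rules out guarantees that are polylogarithmic in the size of the graph.

**Corollary 1** *Fix $\delta\in(0,1)$. Unless every problem in NP can be solved in quasi-polynomial time, there is no polynomial time $2^{\log^{1-\delta}n}$-approximation algorithm for the minimum cost d-super-separator problem with $k$ part of the input.*

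**Proof:** Let $s=|\psi|$ and fix $b>1/\delta$. Run the reduction with $\varepsilon=\frac12$ and $k=2^{\lceil\log^bs\rceil}$. It takes quasi-polynomial time, and $\log n=O(\log^{b+1}s)$. As $(b+1)(1-\delta)<b$, we have $2^{\log^{1-\delta}n}<k-\frac12$ for large $s$. □

### 3.2 Nested Setpairs

In the hard instances, no ancestor set contains another. Define the *width* $w$ of an instance to be the least number of groups into which the setpairs can be divided so that, within each group, the sets $A_i$ are totally ordered by inclusion. Such a division is a minimum chain partition, and can be found by bipartite matching. For example, the width is one in a longitudinal study where the terminals of each setpair are ancestors of the next setpair.

By Lemma 1, we can test in polynomial time whether a d-super-separator exists, and we assume that one does. The same lemma shows that the following linear program has value at most OPT:
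$$\begin{aligned}\min\ &\sum_{v\in V}c_vd_v\\ &\sum_{v\in P}d_v\ge1&&\text{for all }i\text{ and all }X_i\text{–}Y_i\text{ paths }P\text{ in }M_i,\\ &d_v=0&&\text{for }v\in T,\\ &d_v\ge0&&\text{for }v\in V\setminus T.\end{aligned}$$
It can be solved in polynomial time, with shortest paths as a separation oracle. We regard $d_v$ as the *length* of $v$.

As in [3], we round by growing balls [6], starting in the largest graph. The saving comes from choosing the radii by Seymour's rule [11]. Cohen-Addad et al. [4] use that rule in a similar way for nested edge cuts. We give the vertex version in full.

**Lemma 3** *Let $H_1\subseteq\cdots\subseteq H_q$ be undirected graphs with vertices in $V$, and let each $H_j$ have a demand pair $s_j,s_j'$. Let $D$ be the set of all demand ends, and put $p=|D|$. Suppose that the lengths $d_v\ge0$ vanish on $D$, and that every $s_j$–$s'_j$ path in $H_j$ has length at least one, for each $j$. Then we can find in polynomial time a set $Z\subseteq\{v:d_v>0\}$ that meets all these paths and satisfies*
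$$c(Z)=O(\log(2p)\log\log(2p))\cdot\sum_vc_vd_v .$$

**Proof:** Let $\Lambda=\sum_vc_vd_v$. If $\Lambda=0$, select every vertex of positive length. Otherwise define
$$\sigma=\frac\Lambda p,\qquad \mu(U)=\sum_{v\in U}c_vd_v+\sigma|U\cap D|,\qquad K=3\ln\log(2p),\qquad\Phi(x)=Kx\ln\frac x\sigma .$$
Then $\mu(V)=2\Lambda$, and $\Phi$ is non-negative and increasing for $x\ge\sigma$.

Call demand $j$ *live* in $U\subseteq V$ if its ends are connected in $H_j[U]$, the subgraph of $H_j$ induced by its vertices in $U$. Suppose that some demand is live, and let $j$ be the largest such index. We find a partition $U=B\cup S\cup R$ such that:

(i) $B$ and $R$ each contain one end of demand $j$, no edge of $H_j$ joins $B$ to $R$, and every vertex of $S$ has positive length;

(ii) $c(S)\le\Phi(\mu(U))-\Phi(\mu(B))-\Phi(\mu(R))$.

For an end $s$ of demand $j$, let $\mathrm{dist}_s(v)$ be the least length of an $s$–$v$ path in $H_j[U]$, not counting $v$ itself. It is infinite if there is no such path. For $0\le\rho\le\frac13$, put
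$$\begin{aligned}B(\rho)&=\{v\in U:\mathrm{dist}_s(v)+d_v\le\rho\},\\ S(\rho)&=\{v\in U:\mathrm{dist}_s(v)\le\rho<\mathrm{dist}_s(v)+d_v\},\\ R(\rho)&=\{v\in U:\rho<\mathrm{dist}_s(v)\}.\end{aligned}$$
Each of these partitions satisfies (i). Define the volume
$$f_s(\rho)=\mu(B(\rho))+\sum_{v\in S(\rho)}c_v\,(\rho-\mathrm{dist}_s(v)).$$
This function is non-decreasing and $f_s(0)\ge\sigma$. Away from $O(n)$ breakpoints its derivative is $c(S(\rho))$.

For the two ends $s,s'$ and any $v\in U$, we have $\mathrm{dist}_s(v)+d_v+\mathrm{dist}_{s'}(v)\ge1$. Therefore
$$\left(\tfrac13-\mathrm{dist}_s(v)\right)+\left(\tfrac13-\mathrm{dist}_{s'}(v)\right)<d_v .$$
So the two balls of radius $\frac13$ together use at most $d_v$ of the length of $v$, and no member of $D$ lies in both. It follows that $f_s(\frac13)+f_{s'}(\frac13)\le\mu(U)$. Choose $s$ with $f_s(\frac13)\le\mu(U)/2$, and write $f=f_s$.

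Now $2\le\mu(U)/f(\rho)\le2p$ throughout $[0,\frac13]$. Hence $\ln\ln(\mu(U)/f(\rho))$ is non-increasing and drops by at most $\ln\log(2p)=K/3$ on this interval. At some $\rho$ that is not a breakpoint, its derivative is therefore at least $-K$. That is,
$$c(S(\rho))\le Kf(\rho)\ln\frac{\mu(U)}{f(\rho)} .$$
Fix this $\rho$ and omit it from the notation. We have $\sigma\le\mu(B)\le f$ and $\sigma\le\mu(R)\le\mu(U)-f$. Thus
$$c(S)+\Phi(\mu(B))+\Phi(\mu(R))\le Kf\ln\frac{\mu(U)}f+Kf\ln\frac f\sigma+K(\mu(U)-f)\ln\frac{\mu(U)}\sigma=\Phi(\mu(U)),$$
which is (ii).

The algorithm starts with $U=V$. If no demand is live, it selects nothing. Otherwise it examines the $O(n)$ partitions arising from the two ends, and takes one that satisfies (ii) with the right side doubled. That side is always at least $2K\sigma\ln2$, so the slack lets us evaluate the logarithms to polynomial precision. The algorithm selects $S$ and recurses on $B$ and on $R$.

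Both $B$ and $R$ contain a member of $D$, so there are fewer than $2p$ calls. The bounds in (ii) telescope, and the total cost is at most $2\Phi(2\Lambda)=4K\Lambda\ln(2p)$.

Finally, we show by induction that the call on $U$ meets every $s_h$–$s'_h$ path in $H_h[U]$, for every $h$. If such a path exists then $h\le j$, so it is also a path in $H_j$. By (i), it meets $S$ or lies entirely in one of $B$ and $R$. In the latter case a recursive call meets it. □

**Theorem 4** *On instances of width $w$, the minimum cost d-super-separator can be approximated in polynomial time within a factor $O(w\log(2t)\log\log(2t))$. For singleton setpairs it can be approximated within*
$$O\!\left(w\,\log\frac{4k}w\,\log\log\frac{4k}w\right).$$

**Proof:** Solve the linear program and divide the setpairs into $w$ chains. If $A_i\subseteq A_j$, then $M_i\subseteq M_j$. So Lemma 3 applies to each chain, with one demand in $M_i$ for each $(x,y)\in X_i\times Y_i$, and with $p\le t$. No terminal is selected, because terminals have length zero. By Lemma 1, the union of the $w$ outputs is a d-super-separator. This gives the first bound.

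For singleton setpairs, first break the chains into pieces of at most $\lceil k/w\rceil$ setpairs. At most $2w$ pieces are needed, and each has $p\le4k/w$. Applying Lemma 3 to each piece gives the second bound. □

The second bound ranges from $O(\log k\log\log k)$ at $w=1$ to $O(k)$ at $w=k$, where it matches Theorem 2 up to a constant. We remark that the graphs used in [3] are always nested. So, for singleton setpairs, Lemma 3 also rounds the linear program of that paper with loss $O(\log k\log\log k)$ in place of $O(\log^2k)$.

## 4 D-Separation for Multiple Setpairs

We turn to the question of whether a single set d-separates all the setpairs.

### 4.1 A Hardness Result for Two Setpairs

The reduction in [3] represents a variable by a path without colliders, and a clause by a path with one collider for each literal. It then uses the Four-Colour Theorem to group the terminals into five setpairs. We keep these two kinds of path but start from a *monotone* formula, in which each clause is all positive or all negative. The signs of the clauses then supply the grouping.

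**Theorem 5** *For every fixed $k\ge2$, deciding whether a d-separator exists for $k$ setpairs is NP-complete.*

**Proof:** Membership in NP follows from Theorem 1. It suffices to treat $k=2$, since we may add pairs of isolated vertices.

Take a 3-SAT formula. For each variable $v$, introduce a variable $v'$ and replace every literal $\neg v$ by $v'$. Then add the clauses $v\vee v'$ and $\neg v\vee\neg v'$. The result is an equisatisfiable monotone formula of linear size. Let $\beta(C)$ be the value that falsifies the literals of the clause $C$, so $\beta(C)=0$ if $C$ is positive and $\beta(C)=1$ if $C$ is negative.

The graph has four sinks $x_1,y_1,x_2,y_2$. For each variable $v$ it has a *variable path*
$$x_1\leftarrow v^0\leftarrow s_v\rightarrow v^1\rightarrow y_1 .$$
We call $v^0$ and $v^1$ *value vertices*. For each clause $C$, with variables $v_1,\ldots,v_\nu$, it has a *clause path*
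$$x_2\leftarrow u_{C,0}\rightarrow g_{C,1}\leftarrow u_{C,1}\rightarrow\cdots\rightarrow g_{C,\nu}\leftarrow u_{C,\nu}\rightarrow y_2,$$
together with the arcs $g_{C,h}\rightarrow v_h^{\beta(C)}$ for $1\le h\le\nu$. This graph is acyclic. The setpairs are
$$\begin{aligned}X_1&=\{x_1\}\cup\{u_{C,h}:\beta(C)=0\},&\qquad Y_1&=\{y_1\}\cup\{u_{C,h}:\beta(C)=1\},\\ X_2&=\{x_2\}\cup\{s_v:v\text{ is a variable}\},&Y_2&=\{y_2\}.\end{aligned}$$

Suppose $Z$ is a d-separator. It blocks each variable path and cannot contain the terminal $s_v$. So for each $v$ we may choose a value $\tau(v)$ with $v^{\tau(v)}\in Z$. If $\tau$ falsified a clause $C$, every collider on the path of $C$ would have a child in $Z$. The non-colliders of that path are terminals, so the path would not be blocked. Hence $\tau$ satisfies the formula.

Conversely, let $\tau$ be a satisfying assignment. Let $Z$ consist of the vertices $v^{\tau(v)}$ and their non-terminal parents. A path between terminals is blocked in each of the following two cases.

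(a) *It has a sink as an internal vertex.* That sink is a collider with no descendant in $Z$.

(b) *It contains a selected value vertex $v^{\tau(v)}$.* If this vertex is a non-collider, we are done. Otherwise two of its parents are next to it on the path. At least one of them is not $s_v$, and that parent is a selected non-collider.

Consider $(X_1,Y_1)$. Let side $0$ consist of $x_1$, the vertices $v^0$, and the internal vertices of the positive clause paths. Let side $1$ consist of $y_1$, the vertices $v^1$, and the internal vertices of the negative clause paths. Side $0$ contains $X_1$, side $1$ contains $Y_1$, and no arc joins the two sides. So a path from $X_1$ to $Y_1$ passes through $x_2$ or $y_2$, or contains some $v^0\leftarrow s_v\rightarrow v^1$. It is blocked by (a) or (b).

Now consider a path from $X_2$ to $y_2$. Suppose it contains an unselected value vertex. If that vertex is a collider, it has no descendant in $Z$. If it is a non-collider, the path uses its only outgoing arc, to $x_1$ or $y_1$, and (a) applies. Together with (b), this shows that every path through a value vertex is blocked.

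The only remaining paths from $X_2$ to $y_2$ are the clause paths. Each clause $C$ has a variable $v_h$ with $\tau(v_h)\ne\beta(C)$. The collider $g_{C,h}$ then has no descendant in $Z$, so the path of $C$ is blocked. □

### 4.2 Few Terminals and Singleton Setpairs

**Theorem 6** *In time $O(2^t\,k(n+m))$ we can find a d-separator or determine that none exists. For singleton setpairs the running time is $O(4^k\,k(n+m))$.*

Following [3], we consider only selections that contain all their non-terminal ancestors. Claim 3 below adapts that paper's analysis of buffer paths. The new ingredient is to branch on a partition of the terminals, so that each branching step merges two blocks.

Let $\Pi$ be a partition of $T$. A vertex is *mixed* if its family meets at least two blocks of $\Pi$. Let $U$ be the set of vertices with no mixed ancestor. This set is ancestral, and our candidate solution is $Z_\Pi=U\setminus T$.

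For $S\subseteq T$, a terminal $a$ *reaches* $S$ if $a\in S$, or if $a$ has a child in $\mathrm{An}(S)\setminus U$. When $a$ reaches $S$ and $a\notin S$, we fix one such child as a *witness*. An *obstruction* to $\Pi$ is one of the following, for some $i$:

(I) a vertex of $(\mathrm{An}(X_i)\cap\mathrm{An}(Y_i))\setminus U$, which is its own witness;

(II) terminals $a,b$ in the same block, possibly equal, such that $a$ reaches $X_i$ and $b$ reaches $Y_i$.

An obstruction thus has at most two witnesses, and they lie outside $U$.

**Claim 3** *If $\Pi$ has no obstruction, then $Z_\Pi$ is a d-separator.*

**Proof:** Suppose that $Z_\Pi$ does not block a path $P$ from $x\in X_i$ to $y\in Y_i$. Every collider of $P$ lies in $\mathrm{An}(Z_\Pi)\subseteq U$. Every other vertex of $P$ that lies in $U$ is a terminal.

If $P$ avoids $U$, it has no collider. It then contains a common ancestor of $x$ and $y$, which is an obstruction of type (I).

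Otherwise, let $a$ and $b$ be the first and last vertices of $P$ in $U$. Every arc between $U$ and its complement leaves $U$, and $P$ has no collider outside $U$. So either $a=x$, or the part of $P$ between $a$ and $x$ is directed from $a$ to $x$. In both cases $a$ is a terminal that reaches $X_i$. Likewise, $b$ is a terminal that reaches $Y_i$.

The part of $P$ from $a$ to $b$ stays in $U$, since any excursion would contain a collider outside $U$. Its non-terminals are colliders, and two colliders cannot be consecutive. Hence successive terminals on this part are adjacent, or are both parents of the collider between them. Either way they lie in the family of a vertex of $U$. That vertex is not mixed, so they lie in the same block. Thus $a$ and $b$ form an obstruction of type (II). □

Say that $\Pi$ is *compatible* with a d-separator $Z$ if any two distinct terminals in the same block are joined in $M(\mathrm{An}(Z))$ by a path consisting of terminals.

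**Claim 4** *If $\Pi$ is compatible with a d-separator $Z$, then every obstruction to $\Pi$ has a witness in $\mathrm{An}(Z)$.*

**Proof:** Suppose that some obstruction has no such witness. Then every directed path starting at one of its witnesses avoids $Z$.

For type (I), join directed paths from the witness to $X_i$ and to $Y_i$. For type (II), there are directed paths from $a$ to $X_i$ and from $b$ to $Y_i$, possibly trivial, that avoid $Z$. If $a\ne b$, connect them by the path of terminals given by compatibility.

In both cases we obtain an $X_i$–$Y_i$ walk in $M(\mathrm{An}(X_i\cup Y_i\cup Z))$ that avoids $Z$. This contradicts Theorem 1. □

**Proof of Theorem 6.** Start with the partition of $T$ into singletons. Given $\Pi$, look for an obstruction. If there is none, output $Z_\Pi$ and stop; this is correct by Claim 3.

Otherwise, take one obstruction and make one branch for each of its witnesses. A witness lies outside $U$, so it has a mixed ancestor $v$. In the branch for that witness, merge two blocks that meet the family of $v$, and recurse. An obstruction without witnesses ends its branch. If all branches end, report that there is no d-separator.

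Suppose a d-separator $Z$ exists. The initial partition is compatible with $Z$. At any compatible partition with an obstruction, Claim 4 gives a witness in $\mathrm{An}(Z)$. Its mixed ancestor $v$ also lies in $\mathrm{An}(Z)$, so the family of $v$ is a clique of $M(\mathrm{An}(Z))$. The merged partition is therefore compatible with $Z$ as well. The number of blocks falls at each step, so some branch reaches a partition with no obstruction.

The search tree is binary and has depth at most $t-1$, so it has fewer than $2^t$ nodes. At each node, finding $U$ and the mixed ancestors takes linear time. For each $i$, we compute $\mathrm{An}(X_i)$ and $\mathrm{An}(Y_i)$. One scan of the arcs then marks the blocks containing a terminal that reaches $X_i$, and likewise for $Y_i$. So each node takes time $O(k(n+m))$. □

The exponent cannot be made sublinear under the Exponential Time Hypothesis (ETH). By [7], ETH implies that 3-SAT with $N$ variables and $N'$ clauses cannot be solved in time $2^{o(N+N')}$.

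**Corollary 2** *Assume ETH. Then the existence of a d-separator cannot be decided in time $2^{o(t)}n^{O(1)}$ for two setpairs, nor in time $2^{o(k)}n^{O(1)}$ for $k$ singleton setpairs.*

**Proof:** The graph in Theorem 5 has $O(N+N')$ vertices, which proves the first statement.

For the second, use the same graph with the setpairs $(x_1,y_1)$ and $(x_2,y_2)$. In addition, pair each vertex $s_v$ and each vertex $u_{C,h}$ with its own new isolated vertex. Then $k=O(N+N')$, and the non-terminals are unchanged. The set built from a satisfying assignment is still a d-separator, because no new path needs to be blocked. Conversely, our recovery of a satisfying assignment used only the variable paths and the clause paths, and these must still be blocked. □
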